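\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assump}{Assumption}[section]

\begin{document}

\title{The Jacobi-type descent Newton method for Nash equilibrium problems can fail from every non-equilibrium starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno, Haeser and Kolossoski globalize Newton's method for two-player Nash equilibrium problems by requiring each player to decrease their objective against a prediction of the opponent's move. They obtain convergence to a solution when the step-sizes stay away from zero, and ask how generally this can be guaranteed. We show how far their results can be improved, for exact Hessians and an Armijo parameter below $1/2$. We construct a $C^\infty$ strongly monotone game in the plane, arbitrarily close to a decoupled quadratic one, on which the method converges to a non-equilibrium point from \emph{every} starting point except the solution. The same happens for any weaker acceptance test that keeps the descent guarantee. For weakly coupled players, we then prove that the Jacobian at the solution guarantees local convergence if and only if both mixed Hessians are injective, and hence never when the players have different numbers of variables. Finally, we give a polynomial game in three variables where false convergence occurs from almost every point of an open set, and persists under $C^3$-small perturbations of the objectives.
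\end{abstract}

\noindent{\bf MSC} 49M15, 65K05, 90C30, 91A10

\section{Introduction}

We consider the unconstrained two-player Nash equilibrium problem (NEP)
\begin{equation}\label{nep}
\mathop{\rm Minimize}_{x\in\R^{n_1}}\ f_1(x,y),\qquad\qquad
\mathop{\rm Minimize}_{y\in\R^{n_2}}\ f_2(x,y),
\end{equation}
with $f_1,f_2$ of class $C^2$. A solution $z=(x,y)$ is \emph{stationary}, that is, a zero of $g=(g_1,g_2):=(\nabla_xf_1,\nabla_yf_2)$. See \cite{FK} for a survey.

Newton's method for $g=0$ does not distinguish a player's minimizers from other stationary points. Methods that take the minimization into account include the trust-region method of Yuan \cite{Yuan} and the inertia correction of Zhang and Tsiotras \cite{ZT}. Bueno, Haeser and Kolossoski \cite{BHK} proposed a backtracking scheme in which a step is accepted only if each player improves with the opponent held at the \emph{new} decision. Their method solves strictly convex quadratic games with a unique solution in one iteration \cite[Proposition 4.3]{BHK}. In general, they prove that the limit of a convergent sequence of iterates is stationary for at least one player \cite[Theorem 4.1]{BHK}. Stationarity for both players, and local linear convergence under weak coupling \cite[Proposition 4.4]{BHK}, are obtained when the step-sizes are bounded away from zero. They give sufficient conditions for such a bound, show that a single step can be arbitrarily short \cite[Example 4.3]{BHK}, and leave open how generally the bound holds.

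Convergence to a non-stationary point through vanishing steps, or \emph{jamming}, is known in optimization. W\"achter and Biegler \cite{WB} exhibited it for interior point methods, and Jarre and Toint \cite{JT} for Newton's method with line-search. For nonsmooth convex functions, Xie \cite{Xie} placed rescaled copies of a failing BFGS trajectory arbitrarily near a minimizer. However, the Newton--Armijo method cannot jam on a smooth strongly convex function. There are also impossibility theorems for uncoupled \cite{HM} or continuous \cite{SFJP} game dynamics, but the iteration of \cite{BHK} is neither.

In this paper we show that the method of \cite{BHK} can jam on the best-conditioned games, and that a good starting point need not help. Our results concern exact Hessians, an Armijo parameter $\alpha<1/2$, and the admissible parameters of Section \ref{sec:alg}.
\begin{itemize}
\item Our main result, Theorem \ref{main}, gives a $C^\infty$ perturbation of the game $f_1=x^2/2$, $f_2=y^2/2$ on which the method converges to the solution only if it starts there. The Jacobian of $g$ is uniformly as close to the identity as we wish, and the perturbation vanishes to infinite order at the solution. Pure Newton's method solves this game from every starting point.
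\item Theorem \ref{local} determines the weakly coupled Jacobians for which the step-size hypothesis of \cite[Proposition 4.4]{BHK} can be removed. If both mixed Hessians are injective, all steps near the solution are at least $1/2$. Otherwise, local convergence fails for some $C^\infty$ game with that Jacobian.
\item Theorem \ref{robust} gives a condition, for $n_1=1$ and stable under $C^3$ perturbations, under which almost every point of an open set jams. A polynomial game in three variables satisfies it along a curve issuing from the solution.
\end{itemize}
Two devices come from earlier work: prescribing a sequence and then interpolating a function, as in \cite{Masc,BP}, and repeating a construction at shrinking scales, as in \cite{Xie}. They yield isolated bad starting points. The main difficulty here is to make every sequence fail, which we overcome by using the descent test itself to steer the iterates.

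Section \ref{sec:alg} recalls the algorithm and Section \ref{sec:trap} builds one jamming sequence. Sections \ref{sec:main}, \ref{sec:local} and \ref{sec:robust} prove the three theorems, and Section \ref{sec:final} discusses their scope.

\medskip
\noindent{\bf Notation:} We write the Jacobian of $g$ as $J=\left(\begin{smallmatrix}H_1&M_1\\M_2&H_2\end{smallmatrix}\right)$, so that $H_i$ is the Hessian of player $i$ in their own variable and $M_i$ is the mixed Hessian. Norms are Euclidean or induced, $B(z,\delta)$ is a closed ball, and $\|b\|_{C^m}$ is the largest supremum norm of the derivatives of $b$ of orders $0,\dots,m$. A function is \emph{flat} at a point if it vanishes there with all its derivatives. A game is strongly monotone if $g$ is.

\section{The Descent Newton Algorithm}\label{sec:alg}

We restate Algorithm 1 of \cite{BHK} with exact Hessians, which are positive definite in all our examples.

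\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Fix $\alpha\in(0,1/2)$, $\theta,\gamma>0$ and $\tau\in(0,1]$. At the iterate $z=z^k$, perform the following \emph{trial} for $t=1,\frac12,\frac14,\dots$, until one is accepted.
\begin{description}
\item[Step 1.] Set $\tilde M_i:=0$ if $g_i(z)=0$ and $t\le\tau$ (the \emph{safeguard} of player $i$), and $\tilde M_i:=M_i(z)$ otherwise.
\item[Step 2.] Discard the trial if the matrix below is singular. Otherwise solve
\begin{equation}\label{sys}
{\cal H}_t\,d=-g(z),\qquad {\cal H}_t:=\begin{pmatrix}H_1(z)&t\tilde M_1\\ t\tilde M_2&H_2(z)\end{pmatrix},
\end{equation}
for $d=(d_1,d_2)$, and set $z^+=(x^+,y^+):=z+td$,
\begin{align*}
p_1&:=g_1(x,y^+),&\Delta_1&:=f_1(x^+,y^+)-f_1(x,y^+),\\
p_2&:=g_2(x^+,y),&\Delta_2&:=f_2(x^+,y^+)-f_2(x^+,y).
\end{align*}
\item[Step 3.] Player $i$ \emph{accepts} the trial if
\begin{equation}\label{tests}
\Delta_i\le\alpha t\,p_i^Td_i,\qquad p_i^Td_i\le-\theta\|p_i\|\|d_i\|,\qquad \gamma\|p_i\|\|g_i(z)\|\le\|d_i\|\|g_i(z)\|.
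\end{equation}
If both players accept, set $t_k:=t$ and $z^{k+1}:=z^+$.
\end{description}
\hrule\medskip

A trial with $\Delta_i>0$ is always rejected; this is the descent guarantee. A player with $g_i(z)=0$ and $d_i=0$ always accepts, in particular when their safeguard is active.

We call the parameters \emph{admissible at $z$} if the eigenvalues of $H_1(z)$ and $H_2(z)$ lie in an interval $[\lambda_{min},\lambda_{max}]\subset(0,\infty)$ with $\gamma<1/\lambda_{max}$ and $\theta<\lambda_{min}/\lambda_{max}$. This is an open condition on $z$. It is implied by the bounds on $\gamma$ and $\theta$ in \cite[Proposition 3.1]{BHK}.

Acceptance depends on the remainders $r_i:=p_i+H_i(z)d_i$. By \eqref{sys},
\[
r_1=g_1(x,y^+)-g_1(x,y)-\tilde M_1(y^+-y),
\]
and symmetrically for $r_2$. Thus $r_i$ is a Taylor remainder unless the safeguard of player $i$ is active.

\begin{lemma}\label{accept}
If the parameters are admissible at $\bar z$, there is $\delta>0$ such that player $i$ accepts every trial with $z,z^+\in B(\bar z,\delta)$ and $\|r_i\|\le\delta\|d_i\|$.
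\end{lemma}
\pf If $d_i=0$, then $p_i=0$ and \eqref{tests} holds. Otherwise let $\bar H:=H_i(\bar z)$. Uniformly as $\delta\to0$, we have $p_i=-\bar Hd_i+o(\|d_i\|)$, which gives the last two tests by admissibility. Taylor's formula gives
\[
\Delta_i-\alpha t\,p_i^Td_i=-t\left[(1-\alpha-t/2)\,d_i^T\bar Hd_i+o(\|d_i\|^2)\right],
\]
and $1-\alpha-t/2\ge1/2-\alpha>0$.\halmos

Taking $\bar z=z$ and $t\to0$ shows that the backtracking is finite wherever the parameters are admissible. The next estimate is a variant of the one in the proof of \cite[Proposition 4.4]{BHK}.

\begin{lemma}\label{contract}
Let $D={\rm diag}(A_1,A_2)$ be symmetric with eigenvalues at least $\lambda>0$. Suppose that $g(0)=0$ and $\|J-D\|\le\lambda/20$ on a ball centered at $0$. Then, for every trial at a point $z$ of this ball, ${\cal H}_t$ is non-singular and
\begin{equation}\label{radial}
\|z^+-(1-t)z\|\le t\|z\|/6.
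\end{equation}
Every sequence of such steps stays in the ball and converges.
\end{lemma}
\pf We have $\|{\cal H}_t-D\|\le\lambda/10$ and $\|g(z)-Dz\|\le\lambda\|z\|/20$. Since $z^+-(1-t)z=t{\cal H}_t^{-1}({\cal H}_tz-g(z))$, we obtain \eqref{radial}. Hence $\|z^+\|\le(1-5t/6)\|z\|$ and $\|z^+-z\|\le\frac76t\|z\|\le\frac75(\|z\|-\|z^+\|)$, so the displacements are summable.\halmos

\section{Construction of a Jamming Sequence}\label{sec:trap}

We first build a \emph{trap}: a small perturbation of a quadratic game that forces the summable step-sizes $t_k=2^{-k-5}$, $k\ge0$, along one sequence. Player one oscillates with rapidly decreasing amplitude, so that any longer step overshoots.

\begin{lemma}\label{trap}
Let $C_1\in\R^{n_1\times n_2}$ and $C_2\in\R^{n_2\times n_1}$ have norm at most $1/20$, and let $C_1\bar y=0$ with $R:=\|\bar y\|>0$. Put $U:=B((0,\bar y),R/4)$. For all $m\in\N$ and $\varepsilon>0$ there exist a $C^\infty$ map $\hat b\colon\R^{n_2}\to\R^{n_1}$, supported in $B(\bar y,R/4)$ with $\|\hat b\|_{C^m}\le\varepsilon$, and a convergent sequence $\{z^k\}\subset U$, with $z^0=(0,\bar y)$ if $C_2=0$, having the following property.

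Consider any NEP with $g_1=x+C_1y-b(y)$ everywhere and $g_2=y+C_2x$ on $U$, where $b=\hat b$ on $B(\bar y,2R/3)$ and $\|b(y)\|\le\|y\|/20$ on $B(0,\varepsilon)$. Then, at $z^k$, the trial $t_k:=2^{-k-5}$ has $z^+=z^{k+1}$ and $r_1=r_2=0$, while every trial $t>t_k$ has $\Delta_1>0$.
\end{lemma}
\pf \emph{The sequence.} Let $\pi_0:=1$ and $\pi_{k+1}:=(1-t_k)\pi_k$. Since $\sum_{i>k}t_i=t_k$, the limit $\pi_\infty$ satisfies $\pi_\infty\ge15/16$ and
\begin{equation}\label{pi}
\pi_\infty\ge(1-t_k)^2\pi_k=(1-2t_k)\pi_k+t_k^2\pi_k.
\end{equation}
Fix a unit vector $e\in\R^{n_1}$ and a small $\mu>0$. Put $a_0:=0$, $a_k:=\mu2^{-k^2}$ for $k\ge1$, $\sigma_k:=a_k+a_{k+1}$ and $e_k:=(-1)^ke$. Define
\[
x^k:=a_ke_k,\qquad y^k:=\pi_k\bar y+h^k,\qquad h^k:=\pi_k\sum_{i\ge k}\frac{t_i}{\pi_{i+1}}C_2x^{i+1}.
\]
Then $\|h^k\|\le a_{k+1}$, $z^k\to(0,\pi_\infty\bar y)$, and
\begin{equation}\label{yrec}
y^{k+1}=(1-t_k)y^k-t_kC_2x^{k+1}.
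\end{equation}

\emph{The map.} Let $b_0:=\mu e$ and
\[
b_{k+1}:=\frac{x^{k+1}-x^k}{t_k}+x^k+C_1h^{k+1},\qquad
B_k:=\frac{(b_{k+1}-b_k)(y^{k+1}-y^k)^T}{\|y^{k+1}-y^k\|^2}.
\]
As $x^{k+1}-x^k=\sigma_ke_{k+1}$ and $t_k\le1/32$, for all $k\ge0$ we have
\begin{equation}\label{signs}
e_{k+1}^Tb_{k+1}\ge\sigma_k(1/t_k-1),\qquad e_k^Tb_k>\sigma_k.
\end{equation}
Call a quantity \emph{negligible} if, for each $l$, it is $O(\mu t_k^l)$ uniformly in $k$ and in small $\mu$. The quantities $x^k$, $h^k$, $b_k$ and $B_k$ are negligible. Hence, for small $\mu$, the points $z^k$ and $(x^{k+1},y^k)$ are interior to $U$, and the balls $B(y^k,t_kR/8)$ are disjoint and lie in $B(\bar y,R/8)\cap\{y:\bar y^Ty>\pi_\infty R^2\}$. Choose a smooth $\chi$ supported in the unit ball and equal to $1$ near $0$, and set
\[
\hat b(y):=\sum_{k\ge0}\chi\Big(\frac{8(y-y^k)}{t_kR}\Big)\big(b_k+B_k(y-y^k)\big).
\]
The series converges in every $C^l$ norm, with sum $O(\mu)$. We take $\mu$ so small that $\|\hat b\|_{C^m}\le\min\{\varepsilon,1/20\}$. Note that $\hat b(y^k)=b_k$ and $D\hat b(y^k)=B_k$.

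\emph{The trials.} By \eqref{signs}, $g_1(z^k)=x^k+C_1h^k-b_k\ne0$, and $g_2$ has no zero in $U$. So no safeguard is active, and \eqref{sys} is the non-singular system
\begin{equation}\label{trapsys}
d_1=-x^k-C_1y^++b_k+B_k(y^+-y^k),\qquad y^+=(1-t)y^k-tC_2x^+.
\end{equation}
For $t=t_k$ its solution is $z^+=z^{k+1}$, by \eqref{yrec} and the definition of $b_{k+1}$. Moreover $p_1=x^k+C_1y^{k+1}-b_{k+1}=-d_1$, so $r_1=0$. Also $r_2=0$, since $g_2$ is affine on $U$.

Now let $t=jt_k$ with $j\ge2$. Then $y^+-y^k=j(y^{k+1}-y^k)-tC_2(x^+-x^{k+1})$, so
\begin{equation}\label{d1}
d_1=jb_{k+1}-(j-1)b_k+E,
\end{equation}
where $E=-x^k-(1-t)C_1h^k+tC_1C_2x^+-tB_kC_2(x^+-x^{k+1})$ satisfies $\|E\|\le2\sigma_k+\|d_1\|/200$. Multiplying \eqref{d1} by $e_{k+1}^T=-e_k^T$ and using \eqref{signs}, we get
\[
\tfrac{201}{200}\|d_1\|\ge2\sigma_k(1/t_k-1)-2\sigma_k\ge\tfrac{15}{8}\,\sigma_k/t_k.
\]
Therefore $s:=\|x^+-x^k\|\ge2t_k\|d_1\|\ge3\sigma_k$.

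On the other hand, $j\le1/t_k$ and \eqref{d1} show that $d_1$ is negligible, hence so is $y^+-(1-t)\pi_k\bar y$. Let $\mu$ be small enough. If $t\le1/2$, then $y^+\in B(\bar y,2R/3)$ and, by \eqref{pi}, $\bar y^Ty^+<\pi_\infty R^2$, so $b(y^+)=0$. If $t=1$, then $y^+=-C_2x^+\in B(0,\varepsilon)$, so $\|b(y^+)\|\le\|x^+\|/400$. In both cases
\[
\|p_1\|=\|x^k+(1-t)C_1h^k-tC_1C_2x^+-b(y^+)\|\le\sigma_k+\frac{\sigma_k+s}{200}<\frac s2.
\]
Since $H_1=I$, we conclude that $\Delta_1=p_1^T(x^+-x^k)+s^2/2>0$.\halmos

\section{Failure from Every Starting Point}\label{sec:main}

\begin{theorem}\label{main}
For all $m\in\N$ and $\varepsilon\in(0,1/20]$ there is a NEP with $n_1=n_2=1$ and $C^\infty$ objectives such that:
\begin{itemize}
\item[i)] The map $g(z)-z$ is flat at $0$, and its derivatives of orders $1,\dots,m$ have norm at most $\varepsilon$ on $\R^2$. In particular, the game is strongly monotone, and $0$ is its only solution and its only stationary point.
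\item[ii)] For all $\alpha\in(0,1/2)$, $\theta,\gamma\in(0,2/3]$, $\tau\in(0,1]$ and every $z^0\ne0$, Algorithm 1 is well defined and converges to a point different from $0$, with $\sum_kt_k<\infty$.
\item[iii)] Item ii) remains true if Step 3 is replaced by any test that accepts the trials accepted by Step 3 and rejects those with $\Delta_1>0$.
\end{itemize}
\end{theorem}

The idea is to make the Newton map of player two a staircase, whose constant pieces send whole intervals to the first point of a trap. This is not enough, because by continuity some Newton sequences pass from one rising piece of the staircase to the next forever. We interrupt them with \emph{gates}, on which the unit step is an ascent step for player one.

\subsection{The game}

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. For $s\ge0$ let $\Gamma(s):=-s\int_0^sS(\sigma)\sigma^{-2}d\sigma$. Then
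\[
\Gamma-s\Gamma'=S,\qquad \Gamma\le0,\qquad\Gamma'\le0,\qquad\Gamma''=-S'/s\le0.
\]
On $[2,\infty)$ the function $\Gamma$ is affine and $\Gamma(s)\le1-s/2$. Put $s_j:=2^{-(j!)^2}$ and $\nu_j:=s_j^{\,j}$. For a large $j_0\ge m$, define
\[
N(s):=\sum_{j\ge j_0}(\nu_j-\nu_{j+1})S(s/s_j),\qquad c(s):=\sum_{j\ge j_0}(\nu_j-\nu_{j+1})\Gamma(s/s_j).
\]
For $s>0$ we have $c<0$, $c'\le0$, $c''\le0$ and $c-sc'=N\in(0,1)$, and $N$ is nondecreasing. On $I_j:=[2s_j,s_{j-1}]$, $j>j_0$, the function $c$ is affine and
\begin{equation}\label{plateau}
N(s)=\nu_j,\qquad c(s)\le-(\nu_j-\nu_{j+1})\Big(\frac{s}{2s_j}-1\Big).
\end{equation}

By a partition of unity on the circle, choose $\rho\colon\R^2\to\R$, positively homogeneous of degree one and smooth outside $0$, such that $\max\{|x|,|y|\}\le\rho(z)\le\|z\|$ and
\[
\rho(z)=|y|\ \text{ if }|x|\le|y|/2,\qquad \rho(z)=|x|\ \text{ if }|y|\le|x|/2.
\]
The function $\Gamma\circ\rho$ is smooth, vanishes near $0$, and has bounded derivatives of each positive order. Also $\sum_j\nu_js_j^{-l}<\infty$ for every $l$. Thus $c\circ\rho$ is smooth and flat at $0$, and for $j_0$ large its derivatives of orders $1,\dots,m$ have norm at most $\varepsilon/2$. In particular $|c'|\le1/20$.

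The staircase is
\[
\Phi(s):=s-\frac{s-c(s)}{1-c'(s)}=\frac{N(s)}{1-c'(s)},\qquad s>0.
\]
It satisfies $N/2\le\Phi\le N$, $\Phi(s)<s$ and $\Phi'=-(s-c)c''/(1-c')^2\ge0$. On $I_j$ it is a constant $\eta_j\in[\nu_j/2,\nu_j]$. For $j_0$ large, $[\eta_j/2,2\nu_j]\subset(2s_{j+1},s_j/4)\subset I_{j+1}$. Hence, with $Y_j:=[\eta_j,\eta_{j-1}]$,
\begin{equation}\label{stairs}
\Phi(\eta_j)=\eta_{j+1},\qquad\Phi(Y_j)=Y_{j+1},\qquad[s_j/4,2s_j]\subset Y_j.
\end{equation}

Let ${\cal J}$ be the set of multiples of $7$ greater than $j_0$. For each $j\in{\cal J}$ we choose two smooth functions of $y$, each with $C^j$ norm at most $\nu_{j+5}$.
\begin{itemize}
\item The \emph{gate} is supported in $[s_j/2,2s_j]$ and is positive, nonincreasing and convex on $(s_j,2s_j)$.
\item The \emph{trap} is $\hat b(y-\eta_{j+4})$, where $\hat b$ is given by Lemma \ref{trap} with $C_1=C_2=0$, $\bar y=\eta_{j+3}-\eta_{j+4}$, and $(j,\nu_{j+5})$ in place of $(m,\varepsilon)$. It is supported in $[\frac34\eta_{j+3},\frac54\eta_{j+3}]$.
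\end{itemize}
All these supports are disjoint. The sum $b$ of all gates and traps is smooth, flat at $0$ and supported in $[0,1]$. Since $N\ge\nu_{j+4}$ on the two supports of index $j$, for $j_0$ large we have $\|b\|_{C^m}\le\varepsilon/2$ and
\begin{equation}\label{bsmall}
|b(y)|+|b'(y)|\le N(|y|)/100\qquad\text{for all }y.
\end{equation}
Our game is
\begin{equation}\label{game}
f_1(x,y):=\frac{x^2}{2}-x\,b(y),\qquad f_2(x,y):=\frac{y^2}{2}-\int_0^yc(\rho(x,s))\,ds.
\end{equation}
Here $g(z)=(x-b(y),\,y-c(\rho(z)))$, so item i) holds. The parameters in item ii) are admissible everywhere, and Lemma \ref{contract} applies with $D=I$ on every ball centered at $0$.

\subsection{Behavior of the iterates}

The first row of \eqref{sys} gives
\begin{equation}\label{row1}
d_1=L-x,\qquad x^+=(1-t)x+tL,\qquad r_1=L-b(y^+),
\end{equation}
where $L:=b(y)+b'(y)(y^+-y)$, or $L:=b(y)$ if the safeguard of player one is active. Let $K:=\{(x,y):y>0,\ |x|\le y/2\}$.

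\begin{lemma}\label{cone}
For the game \eqref{game} the following holds.
\begin{itemize}
\item[a)] The unit trial at $z\ne0$ has $z^+\in K$ and $0.9N(\rho(z))\le y^+\le1.1N(\rho(z))$, unless the safeguard of player two is active. In that case $y<0$ and $z^+=(0,y)$.
\item[b)] Every trial at $z\in K$ has $z^+\in K$, $y^+=(1-t)y+t\Phi(y)$ and $r_2=0$.
\end{itemize}
\end{lemma}
\pf a) If the safeguard of player two is active, then $y=c(\rho(z))<0$, $d_2=0$ and $L=0$. Otherwise write $N=N(\rho(z))$. The second row of \eqref{sys} and Euler's identity $\nabla\rho(z)^Tz=\rho(z)$ give
\[
y^+=c(\rho(z))+\nabla(c\circ\rho)(z)^T(z^+-z)=N+\nabla(c\circ\rho)(z)^Tz^+.
\]
Thus $|y^+-N|\le(|x^+|+|y^+|)/20$. By \eqref{bsmall}, $|x^+|=|L|\le N(1+|y^+|)/100\le(N+|y^+|)/100$. These two inequalities imply $|y^+-N|\le N/10$ and $|x^+|\le N/40$.

b) On $K$ we have $g_2=y-c(y)>0$ and $M_2=0$, so $d_2=\Phi(y)-y$. By \eqref{bsmall}, $|L|\le N(y)/100\le\Phi(y)/2$, and \eqref{row1} gives $|x^+|\le y^+/2\le y/2$. Hence both $z^+$ and $(x^+,y)$ lie in $K$, and $p_2=g_2(z)=-H_2d_2$.\halmos

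In the next two proofs we apply Lemma \ref{accept} with $\bar z=0$, and consider only iterates in $B(0,\delta)$.

\begin{lemma}\label{enter}
If $z^0\ne0$ and $z^k\to0$, then $z^k\in K$ for all large $k$.
\end{lemma}
\pf By \eqref{radial}, a step with $t\le1/2$ has $\|z^+\|\ge\|z\|/3$. Together with Lemma \ref{cone}a), this shows that no iterate is $0$. By Lemma \ref{cone}b), it suffices to obtain a contradiction when no iterate lies in $K$.

In that case a unit step can only lead to a point $(0,y)$ with $y<0$. There $g_2\ne0$, and the unit trial has $g_1=d_1=0$ and $r_2=0$. It is therefore accepted and leads into $K$. So $t_k\le1/2$ for all large $k$. Consequently, for every large $j\in{\cal J}$, two consecutive iterates lie in the annulus $s_{j-1}/9\le\|z\|\le s_{j-1}$, where $N(\rho(z))=\nu_j$. Let $z$ be either of them. The estimates below are for $j\to\infty$.

If $|x|\ge|y|/2$, then $L$ and $r_1$ are $O(\nu_j)$ by \eqref{bsmall}, while $|x|\ge s_{j-1}/27$. By \eqref{row1} and Lemma \ref{accept}, player one accepts every trial. Otherwise $y<0$, since $z\notin K$. Then $L=0$, and the unit trial has $y^+<0$ or $y^+\in[0.9\nu_j,1.1\nu_j]$, so $b(y^+)=0$ and $r_1=0$. In both cases player one accepts the unit trial.

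Thus player two rejects the unit trial. Their safeguard is therefore inactive, and $z^+=O(\nu_j)$. Since $c\circ\rho$ is flat at $0$,
\[
d_2=-y+O(\nu_j),\qquad r_2=(1-H_2)y-c(\rho(x^+,y))+H_2y^+=o(|y|)+O(\nu_j).
\]
Rejection requires $|r_2|>\delta|d_2|$. Hence
\begin{equation}\label{ysmall}
y=O(\nu_j)\quad\text{at both iterates.}
\end{equation}

Now consider the trial $t=1/2$ at the first iterate. Player one accepts it, because $|x|\ge|y|/2$ by \eqref{ysmall}. We have $x^+=x/2+O(\nu_j)$, so $x$ and $x^+$ have the same sign and $|x|,|x^+|\in I_j$. By \eqref{plateau}, both $c(|x|)/\nu_j$ and $c(|x^+|)/\nu_j$ tend to $-\infty$. Near the segment from $(x,y)$ to $(x^+,y)$, the function $\rho$ is the modulus of the first coordinate. It follows that $g_2(z)\ne0$, $H_2(z)=1$, and $g_2$ is affine on that segment. Thus $r_2=0$, the trial is accepted, and $y^+=(y+c(|x^+|))/2$. This contradicts \eqref{ysmall} at the second iterate.\halmos

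\begin{lemma}\label{caught}
No sequence generated by Algorithm 1 in $K$ converges to $0$.
\end{lemma}
\pf Suppose that one does. By Lemma \ref{cone}b), player two accepts all trials. By \eqref{row1},
\begin{equation}\label{free}
\begin{array}{c}
\text{if }b(y)=b'(y)=0,\text{ and either }b(\Phi(y))=0\text{ or }x=0,\\
\text{then the next iterate is }(0,\Phi(y)).
\end{array}
\end{equation}
Indeed, the unit trial has $r_1=0$ in the first case and $g_1=d_1=0$ in the second.

Fix a large $j\in{\cal J}$. Since $y^+\ge\Phi(y)$ and $\Phi$ is nondecreasing, the first iterate with $y\le\eta_{j-3}$ has $y\in Y_{j-2}$. The function $b$ vanishes near $Y_{j-2}\cup Y_{j-1}$. By \eqref{stairs} and \eqref{free}, two iterations later we are at a point $(0,y)$ with $y\in Y_j$. We claim that some later iterate has second coordinate exactly $\eta_{j+1}$.

\emph{Case 1: $y\ge2s_j$.} Then $y\in I_j$, and by \eqref{free} the next iterates are $(0,\eta_j)$ and $(0,\eta_{j+1})$.

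\emph{Case 2: $y\in[\eta_j,s_j]$.} This case does not use $x=0$. On this interval $\Phi=\eta_{j+1}$. By \eqref{free}, a step $t\le1/2$ occurs only if $y>s_j/2$, and then $y^+\ge y/2>s_j/4$ is still in the interval. As the sequence tends to $0$, a unit step is eventually taken from the interval, and it gives $y^+=\eta_{j+1}$.

\emph{Case 3: $y\in(s_j,2s_j)$.} We show that $0\le x<b(y)$ for as long as $y$ stays in this interval. This holds initially. When it holds, $g_1\ne0$, and $L\ge b(y)>x\ge0$ because $b'(y)\le0$ and $y^+<y$. The unit trial has $y^+\in Y_{j+1}$, where $b=0$, so
\[
\Delta_1=(L^2-x^2)/2>0.
\]
Thus the accepted step has $t\le1/2$. If $y^+>s_j$, then convexity gives $L\le b(y^+)$, and \eqref{row1} gives $0\le x^+<b(y^+)$, as required. The sequence must therefore leave the interval by a step $t\le1/2$. It lands in $[s_j/2,s_j]$, and Case 2 applies.

This proves the claim. By \eqref{free}, the next two iterates are $(0,\eta_{j+2})$ and $(0,\eta_{j+3})$. On $B((0,\eta_{j+3}),\eta_{j+3}/4)\subset K$, the function $g_2$ is a positive constant times $y-\eta_{j+4}$. This constant affects neither the trial points nor the vanishing of $r_2$. Also, $b$ equals the trap on $[\eta_{j+3}/3,2\eta_{j+3}]$ and vanishes within distance $\nu_{j+5}$ of $\eta_{j+4}$. So Lemma \ref{trap} applies after translating $y$ by $\eta_{j+4}$, and we are at the first point of its sequence. By Lemma \ref{accept}, the algorithm follows that sequence forever. Hence $y\ge\frac34\eta_{j+3}$ from now on, a contradiction.\halmos

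\noindent{\bf Proof of Theorem \ref{main}:} Item i) was checked above. The iterates converge by Lemma \ref{contract}, and the limit is not $0$ by Lemmas \ref{enter} and \ref{caught}. Since $\|z^{k+1}\|\le(1-5t_k/6)\|z^k\|$, it follows that $\sum_kt_k<\infty$. For item iii), the proofs use only two facts about Step 3: a trial satisfying \eqref{tests} for both players is accepted, and a trial with $\Delta_1>0$ is rejected.\halmos

By \eqref{radial} with $t=1$, pure Newton's method converges to the solution of \eqref{game} from every point. The failure is thus caused by the globalization.

\section{Local Convergence Analysis}\label{sec:local}

We now ask which Jacobians at a solution $z^*=0$ guarantee local convergence.

\begin{assump}\label{weak}
In the matrix $J^*=\left(\begin{smallmatrix}A_1&C_1\\C_2&A_2\end{smallmatrix}\right)$, the blocks $A_1,A_2$ are symmetric with eigenvalues at least $\lambda>0$, and $\kappa:=\max\{\|C_1\|,\|C_2\|\}<\lambda/20$.
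\end{assump}
This covers the coupling hypothesis $\kappa\le1/(32\|(J^*)^{-1}\|)$ of \cite[Proposition 4.4]{BHK}. Indeed, that hypothesis gives $32\kappa\le\lambda+\kappa$ when $\lambda$ is the least eigenvalue of $A_1$ and $A_2$.

\begin{theorem}\label{local}
Let Assumption \ref{weak} hold. Consider NEPs with $g(0)=0$ and $J(0)=J^*$, and parameters admissible at $0$.
\begin{itemize}
\item[i)] Suppose that $C_1$ and $C_2$ are injective. Then, for every such NEP and every $z^0$ near $0$, we have $t_k\ge1/2$ and $\|z^{k+1}\|\le\frac7{12}\|z^k\|$ for all $k$. If also $\tau<1$ and $J$ is locally Lipschitz, then $\|z^{k+2}\|=O(\|z^k\|^2)$.
\item[ii)] Otherwise, there is a strongly monotone $C^\infty$ NEP, with $g(z)-J^*z$ flat at $0$, on which Algorithm 1 converges to non-stationary points from some starting points arbitrarily close to $0$. This NEP does not depend on the parameters.
\end{itemize}
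\end{theorem}
\pf i) Lemma \ref{contract} applies near $0$. Consider any sequence of points $z\to0$, $z\ne0$, with $z/\|z\|\to\hat z=(\hat x,\hat y)$. If the safeguard of one player is active at $t=1$, that player does not move and the other has zero remainder, so the unit trial is accepted. Otherwise the unit trial is the Newton step, with $d/\|z\|\to-\hat z$ and $r_i=o(\|z\|)$. By Lemma \ref{accept}, it is eventually accepted if $\hat x\ne0$ and $\hat y\ne0$.

Suppose that $\hat x=0$, the case $\hat y=0$ being symmetric. Both blocks of $J^*\hat z=(C_1\hat y,A_2\hat y)$ are nonzero, so eventually no safeguard is active. For $t=1/2$ we have $d/\|z\|\to-\hat z+e$, where
\[
A_1e_1+\tfrac12C_1e_2=-\tfrac12C_1\hat y,\qquad\tfrac12C_2e_1+A_2e_2=0.
\]
If $e_1=0$, then $e_2=0$ and $C_1\hat y=0$, which is false. Also $\|e\|\le1/6$ by \eqref{radial}, while $\|\hat y\|=1$. Thus both blocks of $-\hat z+e$ are nonzero, and the trial is eventually accepted. Moreover, both blocks of $\lim z^+/\|z\|=(\hat z+e)/2$ are nonzero, so the unit trial at $z^+$ is eventually accepted too.

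By compactness of the unit sphere, near $0$ all steps are $1$ or $1/2$, and no two consecutive steps are $1/2$. The linear estimate follows from \eqref{radial}. If $\tau<1$, every unit step is a Newton step. Since no step increases $\|z\|$, the two-step estimate follows.

ii) By symmetry, assume that $C_1$ is not injective. The change of variables $(x,y)\mapsto(A_1^{1/2}x,A_2^{1/2}y)$ preserves the trial points, the values $\Delta_i$, and the vanishing of $g_i$ and $r_i$. For the construction we may therefore assume that $A_i=I$ and $\|C_i\|<1/20$. Take a unit vector $\bar y\in\ker C_1$ and a small $\varepsilon>0$. For $j\ge1$, let $\hat b_j$ be given by Lemma \ref{trap} at $10^{-j}\bar y$, with $\|\hat b_j\|_{C^j}\le2^{-j}\varepsilon$. Then $b:=\sum_j\hat b_j$ is smooth and flat at $0$, it satisfies $\|Db\|\le\varepsilon$, and it equals $\hat b_j$ on $B(10^{-j}\bar y,\frac23 10^{-j})$. The game
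\[
f_1:=\tfrac12\|x\|^2+x^T(C_1y-b(y)),\qquad f_2:=\tfrac12\|y\|^2+y^TC_2x
\]
is strongly monotone and meets the requirements of Lemma \ref{trap} for each $j$. By Lemma \ref{accept}, applied in the original variables, the algorithm follows the $j$-th sequence for all large $j$. Its limit has $g_2\ne0$.\halmos

Item i) requires $n_1=n_2$. Even then, the bound $1/2$ is attained and the convergence need not be Q-superlinear. The following example is an analogue of the Maratos effect \cite{Mar}; a single rejected unit step near a solution appears in \cite[Example 4.4]{BHK}.

\begin{example}\rm
Let $f_1:=x^2/2-\mu x(y+y^3)$ and $f_2:=y^2/2+y^4/4+\mu xy$, with $0<\mu<1/20$ and $\tau<1$. The Newton step is $(x,y)\mapsto(0,2y^3/(1+3y^2))$. At $(0,y)$ with $y\ne0$ it has $d_1=0$, $g_1\ne0$ and $p_1\ne0$, so the third test in \eqref{tests} fails. For small $y$, the proof above shows that a half step is taken, with $y^+\ne0$, and that a Newton step follows. The steps thus alternate between $1/2$ and $1$, and $\|z^{k+1}\|\ge\|z^k\|/3>0$ at every half step.
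\end{example}

\section{Jamming That Persists under Perturbations}\label{sec:robust}

The traps above are finely tuned. We now show that jamming also occurs without such tuning. We first locate the possible false limits, which refines \cite[Theorem 4.1(ii)]{BHK} for exact Hessians.

\begin{proposition}\label{tangent}
Suppose that the iterates converge to a non-stationary point $\bar z$ at which the parameters are admissible. Then, after possibly exchanging the players, $g_1=0$ and $M_1H_2^{-1}g_2=0$ at $\bar z$.
\end{proposition}
\pf Say $g_2(\bar z)\ne0$. By \eqref{sys} the accepted directions are bounded away from zero, so $t_k\to0$. For large $k$, the trials $t=2t_k$ and $t=4t_k$ are non-singular and rejected. Along them, $d_2$ tends to $-H_2^{-1}g_2(\bar z)\ne0$ and $r_2\to0$, so player two accepts. Hence player one rejects both, their safeguard is inactive, and Lemma \ref{accept} gives $\|d_1\|<\|r_1\|/\delta=o(t)$. With $\bar w:=-M_1H_2^{-1}g_2(\bar z)$, the first row of \eqref{sys} becomes $g_1(z^k)+t\bar w=o(t_k)$ for both values of $t$. Thus $g_1(\bar z)=0$, and subtracting the two relations gives $\bar w=0$.\halmos

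So, at a false limit, the Newton direction of one player is tangent to the set where the other is stationary. Let $n_1=1$ and
\[
u:=g_1,\qquad v:=-H_2^{-1}g_2,\qquad w:=M_1v.
\]
The candidates are the points with $u=w=0$. We show that they attract a set of positive measure when $u$ bends much more along the straight line in direction $v$ than along the integral curve of $v$. Here we allow any backtracking factor $q\in(0,1)$, that is, the trials $t=1,q,q^2,\dots$

\begin{assump}\label{fold}
We have $n_1=1$ and $f_1,f_2\in C^3$. At $\bar z=(\bar x,\bar y)$, with $\bar v:=v(\bar z)$:
\begin{itemize}
\item[a)] $H_1$ and $H_2$ are positive definite, $M_1H_2^{-1}M_2<H_1$, and $u=w=0$;
\item[b)] $\varphi(t):=u(\bar x,\bar y+t\bar v)$ is positive on $(0,1]$, and $a:=\varphi''(0)/2>0$;
\item[c)] $\beta:=\nabla_yw(\bar z)^T\bar v/a$ satisfies $0<\beta<q^4/8$.
\end{itemize}
\end{assump}

\begin{theorem}\label{robust}
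Let Assumption \ref{fold} hold, with parameters admissible at $\bar z$. Then every neighborhood of $\bar z$ contains a nonempty open set $\Omega$ such that, from almost every $z^0\in\Omega$, Algorithm 1 with factor $q$ converges to a point where $g_1=0$ and $g_2\ne0$. Moreover, Assumption \ref{fold} holds at a nearby point for all objectives sufficiently $C^3$-close to $f_1,f_2$ on a neighborhood of the segment $\{\bar x\}\times[\bar y,\bar y+\bar v]$.
\end{theorem}
\pf At $\bar z$ we have $\partial_xu=H_1>0$, and the derivative of $(u,w)$ in the direction $(0,\bar v)$ is $(0,\beta a)\ne0$. So $(u,w)$ is a $C^1$ submersion there, and it still has a zero near $\bar z$ after a small perturbation. The other requirements are open, since b) says that the continuous extension of $\varphi(t)/t^2$ is positive on $[0,1]$. This proves the last assertion.

Write $\omega:=-w$, $T:=2/q^2$ and $C:=4\|\bar v\|/(\beta a)$. For small $\varepsilon>0$, let $\Omega$ be the set of points with
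\begin{equation}\label{omega}
\omega>0,\qquad\|z-\bar z\|+C\omega<\varepsilon,\qquad -au/\omega^2=\lambda^2-\lambda\ \text{ for some }\lambda\in(1-q/4,T).
\end{equation}
It is open and nonempty, and $g_2\ne0$ on its closure. We show that an iteration from $z\in\Omega$ with $u\ne0$ stays in $\Omega$. Below, $o(1)$ is uniform as $\varepsilon\to0$.

No safeguard is active at $z$. Elimination in \eqref{sys} gives
\[
d_2=v-tH_2^{-1}M_2d_1,\qquad H_1d_1=-\zeta\,(u+tw),\qquad\zeta:=\frac{H_1}{H_1-t^2M_1H_2^{-1}M_2}.
\]
Here $\zeta$ is positive and bounded, and $\zeta\to1$ as $t\to0$. These formulas define a $C^1$ function $d(z,t)$ for all $z$ near $\bar z$ and $t\in[0,1]$. Taylor's formula gives $r_1=t^2A(z,t)$, where
\[
A(z,t):=\int_0^1(1-s)\,d_2^T\nabla_{yy}^2u(x,y+std_2)\,d_2\,ds.
\]
The function $A$ is continuous, with $A(\bar z,t)=\varphi(t)/t^2$ and $A(\bar z,0)=a$. Hence it has a positive lower bound on $\Omega\times[0,1]$. In terms of the scaled step $\sigma:=at/\omega$,
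\begin{equation}\label{scaled}
H_1d_1=\frac{\omega^2}{a}\,\zeta\,(\lambda^2-\lambda+\sigma),\qquad
p_1=\frac{\omega^2}{a}\Big[\frac Aa\,\sigma^2-\zeta\,(\lambda^2-\lambda+\sigma)\Big].
\end{equation}
Thus $p_1>0$ whenever $\sigma$ exceeds a constant independent of $\varepsilon$. For bounded $\sigma$ we have $t=O(\omega)$, so
\begin{equation}\label{pfactor}
p_1=\frac{\omega^2}{a}\big[(\sigma-\lambda)(\sigma+\lambda-1)+o(1)\big].
\end{equation}
For $\sigma\ge q/2$, both $\lambda^2-\lambda+\sigma$ and $\sigma+\lambda-1$ are at least $q/4$. In particular $d_1>0$.

Fix $\xi\in(0,1/4)$ and let $\varepsilon$ be small. Every trial with $\sigma\ge\lambda+\xi$ has $p_1d_1>0$ and is rejected. If $q/2\le\sigma\le\lambda-\xi$, then by \eqref{scaled} and \eqref{pfactor} the ratio $-p_1/(H_1d_1)$ lies between a positive constant and $1$. Since $\Delta_1=tp_1d_1+O(t^2d_1^2)$, $t=o(1)$, $\theta<1$ and $\gamma H_1<1$, player one accepts. Player two accepts by Lemma \ref{accept}, because $d_2=\bar v+o(1)$ and $r_2=o(1)$. The trial values of $\sigma$ start from the large number $a/\omega$ and decrease by the factor $q$. So the accepted one lies in $(q(\lambda-\xi),\lambda+\xi)$. As $\xi$ is arbitrary,
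\[
q\lambda-o(1)\le\sigma\le\lambda+o(1).
\]

At the new iterate, $\omega^+=\omega-t(\beta a+o(1))=\omega(1-\beta\sigma+o(1))$, which is positive because $\beta T<q^2/4$. Also $u^+=p_1+O(td_1)=p_1+O(\omega^3)$. Therefore
\[
-\frac{au^+}{(\omega^+)^2}=\frac{(\lambda-\sigma)(\lambda+\sigma-1)}{(1-\beta\sigma)^2}+o(1).
\]
For $\sigma\in[q\lambda,\lambda]$, the fraction on the right is nonnegative and at most
\[
\frac{\lambda^2-\sigma^2}{(1-q^2/4)^2}\le\frac{(1-q^2)T^2}{1-q^2/2}<(1-q^2/2)T^2=T^2-T.
\]
It thus lies in a fixed compact subset of the open interval $\{\lambda^2-\lambda:1-q/4<\lambda<T\}$, and the last condition in \eqref{omega} is preserved. The second is preserved since $\|z^+-z\|\le2\|\bar v\|t\le C(\omega-\omega^+)$. Hence $z^+\in\Omega$, and moreover $\omega^+\le(1-\beta q/2)\omega$.

A sequence that starts in $\Omega$ and never meets $\{u=0\}$ therefore has summable displacements, with $\omega\to0$ and $u=O(\omega^2)$. Its limit has $g_1=0$ and $g_2\ne0$.

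It remains to bound the exceptional set. The hypersurface $\{u=0\}$ has measure zero near $\bar z$. The steps taken in $\Omega\setminus\{u=0\}$ are $O(\varepsilon)$, and for each such $t$ the map $z\mapsto z+td(z,t)$ is a local diffeomorphism. There are countably many finite compositions of these maps. So the starting points whose sequence meets $\{u=0\}$ form a set of measure zero.\halmos

\begin{example}\rm
Let $x\in\R$, $y\in\R^2$, $\mu>0$ and $0<\eta\le q^4/16$; for instance, $q=1/2$ and $\eta=10^{-3}$. Consider
\[
f_1:=\tfrac12\big(x+\mu\,(y_1^3+(1-\eta)y_1-y_2)\big)^2,\qquad
f_2:=\tfrac12y_1^2+\tfrac14y_1^4+\tfrac12y_2^2.
\]
Each objective is strongly convex in the player's own variable. The only solution is $0$, and simultaneous best responses reach it in two iterations. For $\mu\le1/50$, the coupling hypothesis of \cite[Proposition 4.4]{BHK} holds.

Put $G:=y_1+y_1^3$, $G':=1+3y_1^2$ and $\ell:=G/G'$. Then $M_2=0$, $v=(-\ell,-y_2)$ and $w=\mu(y_2-G+\eta\ell)$. For each $y_1>0$ we have $0<\ell<y_1$, and $u=w=0$ at
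\[
\bar z=\big(\mu\eta(y_1-\ell),\ y_1,\ G-\eta\ell\big).
\]
At this point, using $1-\ell'=6y_1\ell/G'$, we find
\[
\varphi(t)=\mu t^2\ell^2(3y_1-t\ell),\qquad a=3\mu y_1\ell^2,\qquad
\nabla_yw^T\bar v=\mu\eta\ell(1-\ell')=\frac{6\mu\eta y_1\ell^2}{G'}.
\]
So $\beta=2\eta/G'<q^4/8$, and Assumption \ref{fold} holds along the whole curve, which tends to the solution as $y_1\to0$. For parameters admissible at $0$, every neighborhood of the solution therefore contains a set of positive measure from which the algorithm jams. The parameters used in the experiments of \cite{BHK} ($\alpha=\gamma=10^{-6}$, $\theta=0.01$, $\tau=0.99$) are admissible for $0<y_1\le5$, so false limits also occur far from the solution.
\end{example}

\section{Final remarks}\label{sec:final}

Smoothness, strong monotonicity, weak coupling and a good starting point, even taken together, do not bound the step-sizes of Algorithm 1 away from zero. They do not make the limit stationary for both players either. By Theorem \ref{main}iii), relaxing the acceptance tests does not help as long as every step must be a descent step against the predicted decision. A locally convergent variant must allow some predicted ascent or generate other trial points.

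Theorem \ref{main} is a statement in exact arithmetic, and its scales are far too small to be observed numerically. It relies on flat functions, and we do not know whether a real-analytic game with a nondegenerate solution can fail from every nearby starting point other than the solution. We also do not know whether jamming from a set of positive measure can persist under perturbations when the stationary player has more than one variable.

\end{document}
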